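\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator{\diag}{diag}
\newtheorem{definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbb{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}

\begin{document}

\title{Free-Will Arbitrary Time Consensus\\ by the Mean Value Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this note, we give a short proof of the free-will arbitrary time (FwAT) consensus theorems of Tran, Trinh, Nguyen and Ahn \cite{Tran} for single- and double-integrator agents on a connected undirected graph. By the mean value theorem, their exponential coupling is a linear coupling with positive state-dependent weights. One linear differential inequality then gives consensus at the prescribed time. The same inequality, started at a later instant, shows that the velocities vanish at that time under the original gain condition $\eta>1/\lambda_2^2$, where $\lambda_2$ is the algebraic connectivity. The FwAT Lyapunov theorem, the exponential vector inequality and the input-to-state analysis of the original proof are not needed.
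\end{abstract}

\section{Introduction}
Coordination tasks in multiagent systems often come with a deadline by which the agents must agree. Finite-time protocols \cite{Bhat,WangXiao} reach exact agreement, but after a time that varies with the initial state. Fixed-time designs \cite{Polyakov} bound this time in terms of the design parameters alone. A gain that grows without bound as the deadline approaches lets the user assign the deadline directly \cite{Song2017,Wang2019,Survey}. Free-will arbitrary time (FwAT) control combines such a gain with an exponential nonlinearity. It was introduced in \cite{PalAuto} and applied to consensus in \cite{PalCyb}. Tran et al.\ \cite{Tran} found an error in the analysis of \cite{PalCyb} and proposed diffusively coupled protocols for single integrators \cite[Thm.~1]{Tran} and double integrators \cite[Thm.~2]{Tran}. Their analysis rests on three lemmas imported from \cite{PalAuto,PalCyb} and on three Lyapunov computations.\footnote{Statements, numbering and comparisons refer to the arXiv version \cite{Tran}. We know of no later simplification, but have not examined the proofs in the journal version \cite{TranJ}.}

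The aim of this note is to prove both theorems, for the same protocols and all initial states, from elementary calculus.

The contributions are the following. First, the three imported lemmas are replaced by one application of the mean value theorem, after which every differential inequality to be integrated is linear. Second, the transient analysis for double integrators, which takes two lemmas and an appendix in \cite{Tran}, is reduced to one line. Third, we justify the convergence of the velocities to zero, a step that needs a rate estimate not supplied in \cite{Tran}. This is the only step that uses the gain condition $\eta>1/\lambda_2^2$: single integrators agree on time for every $\eta>0$.

The ingredients themselves are known. The quadratic Lyapunov function and the two-stage treatment of double integrators are those of \cite{Tran}. The mean value theorem is applied to other nonlinear consensus protocols in \cite{Mangesius}, and slope bounds play a similar role in \cite[Rem.~3]{LiuChen}. Linear inequalities with a singular gain are standard in prescribed-time control \cite{Song2017,Wang2019}, as is the fact that a decay exponent above one makes the input vanish \cite[Lem.~1]{Survey}. The explicit solution of the tracking equation is due to \cite{PalAuto}; it also appears, for another purpose, in \cite[Lem.~5]{Tran}. Our observation is that these tools suffice, with no loss in the gain condition.

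Section~\ref{sec:prel} fixes the notation. Sections~\ref{sec:single} and~\ref{sec:double} treat single and double integrators, Section~\ref{sec:app} records the consequence for formation control, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prel}
\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $\m{1}_n$ for the all-ones vector. Exponentials of vectors are taken entrywise. The average of $\m{x}\in\mb{R}^n$ is $\bar{x}=\m{1}_n^\top\m{x}/n$, and its disagreement vector is $\bs\delta=\m{x}-\bar{x}\m{1}_n$.

\subsection{Graph theory}
The agents are the $n\geq2$ nodes of a graph $\mc{G}$ with Laplacian $\mc{L}$, the degree matrix minus the adjacency matrix. If $\mc{G}$ is undirected and connected, then $\mc{L}$ is symmetric, $\mc{L}\m{1}_n=\m{0}$, and its eigenvalues satisfy $0=\lambda_1<\lambda_2\leq\dots\leq\lambda_n$ \cite{Saber}. Since $\mc{L}\m{x}=\mc{L}\bs\delta$ and $\bs\delta\perp\m{1}_n$,
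\begin{equation}\label{eq:spec}
\lambda_2\|\bs\delta\|\leq\|\mc{L}\m{x}\|\leq\lambda_n\|\bs\delta\|.
\end{equation}

\subsection{Solutions and FwAT consensus}
Fix an initial time $t_0$ and an arbitrary deadline $t_f>t_0$. A \emph{solution} of a closed loop is a continuous function on $[t_0,\infty)$ that satisfies the differential equation except at the finitely many instants where the control law switches.

\begin{definition}\label{def:fwat}
A closed loop reaches \emph{FwAT consensus} within $T_a=t_f-t_0$ if every initial state generates a unique solution, and along it $\m{x}(t)=c\m{1}_n$ for some constant $c$ and all $t\geq t_f$.
\end{definition}

By continuity, this includes $\m{x}(t)\to c\m{1}_n$ as $t\uparrow t_f$. Lyapunov stability is checked separately after each theorem.

We use one standard fact about differential equations \cite[Ch.~3]{Khalil}. If a vector field on $[a,b)\times\mb{R}^n$ and its Jacobian in the state are continuous, then each initial state at time $a$ has a unique maximal solution, and a bounded maximal solution is defined on all of $[a,b)$.

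\section{FwAT Consensus of Single-Integrator Agents}\label{sec:single}
In this section, we recall the first-order protocol and its existing analysis, and then give the new proof. The agents obey
\begin{equation}\label{eq:single}
\dot{\m{x}}=\m{u},\qquad \m{x}(t_0)\in\mb{R}^n.
\end{equation}

\begin{Assumption}\label{ass:graph}
$\mc{G}$ is a fixed, connected, undirected graph.
\end{Assumption}

For a gain $\eta>0$ and $t<t_f$, put
\begin{equation}\label{eq:f}
\m{f}(t,\m{x})=\frac{\eta}{t_f-t}\,\mc{L}\mathrm{e}^{-\mc{L}\m{x}}.
\end{equation}
The consensus law \cite[Eq.~(7)]{Tran} is
\begin{equation}\label{eq:law1}
\m{u}=\begin{cases}\m{f}(t,\m{x}),& t_0\leq t<t_f,\\ \m{0},& t\geq t_f.\end{cases}
\end{equation}

\subsection{Comments on the proof in \cite{Tran}}
That proof keeps the exponential in every estimate. It uses the vector inequality
\[
\m{y}^\top(\m{1}_n-\mathrm{e}^{-\m{y}})\geq\|\m{y}\|(1-\mathrm{e}^{-\|\m{y}\|})
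\]
and a monotonicity lemma, both from \cite{PalCyb}, to derive a nonlinear differential inequality for $\lambda_2\|\bs\delta\|$. It then invokes the FwAT Lyapunov theorem \cite[Thm.~1]{PalAuto}.

However, the deadline is enforced by the factor $1/(t_f-t)$. All that matters about the exponential is that its slope is positive, and close to one near the origin. We therefore linearize at the start.

\subsection{The consensus law in linear form}
Define
\[
\kappa(\m{x})=\eta\lambda_2^2\,\mathrm{e}^{-\lambda_n\|\bs\delta\|}>0.
\]

\begin{Lemma}\label{lm:linear}
Under Assumption~\ref{ass:graph}, for all $t<t_f$ and $\m{x}\in\mb{R}^n$,
\begin{align}
\m{x}^\top\m{f}(t,\m{x})&\leq-\frac{\kappa(\m{x})}{t_f-t}\,\|\bs\delta\|^2,\label{eq:diss}\\
\|\m{f}(t,\m{x})\|&\leq\eta\lambda_n^2\,\mathrm{e}^{\lambda_n\|\bs\delta\|}\,\frac{\|\bs\delta\|}{t_f-t}.\label{eq:size}
\end{align}
\end{Lemma}
\begin{proof}
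Let $\m{y}=\mc{L}\m{x}$. By the mean value theorem, $\mathrm{e}^{-y_i}=1-\mathrm{e}^{\theta_i}y_i$ with $|\theta_i|\leq|y_i|\leq\lambda_n\|\bs\delta\|$. Since $\mc{L}\m{1}_n=\m{0}$,
\[
\m{f}(t,\m{x})=-\frac{\eta}{t_f-t}\,\mc{L}\m{D}\m{y},\qquad \m{D}=\diag(\mathrm{e}^{\theta_1},\dots,\mathrm{e}^{\theta_n}).
\]
Now $\m{x}^\top\mc{L}\m{D}\m{y}=\m{y}^\top\m{D}\m{y}\geq\mathrm{e}^{-\lambda_n\|\bs\delta\|}\|\m{y}\|^2$ and $\|\mc{L}\m{D}\m{y}\|\leq\lambda_n\mathrm{e}^{\lambda_n\|\bs\delta\|}\|\m{y}\|$. Both claims follow from \eqref{eq:spec}.
\end{proof}

\subsection{Convergence analysis}
Part (i) below contains \cite[Thm.~1]{Tran}, which assumes $\eta>1/\lambda_2^2$. Part (ii) will be used for double integrators.

\begin{Theorem}\label{thm:single}
Let Assumption~\ref{ass:graph} hold, and apply \eqref{eq:law1} to \eqref{eq:single}.
\begin{enumerate}
\item[(i)] For every $\eta>0$, the agents reach FwAT consensus within $T_a=t_f-t_0$, at their initial average $\bar{x}(t_0)$.
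\item[(ii)] If $\eta>1/\lambda_2^2$, then also $\m{f}(t,\m{x}(t))\to\m{0}$ as $t\uparrow t_f$.
\end{enumerate}
\end{Theorem}
\begin{proof}
Since $\m{1}_n^\top\m{f}=0$, the average $\bar{x}$ is constant. By \eqref{eq:diss}, $V=\|\bs\delta\|^2$ satisfies
\[
\dot V=2\bs\delta^\top\m{f}=2\m{x}^\top\m{f}\leq-\frac{2\kappa(\m{x}(t))}{t_f-t}\,V.
\]
Thus $\|\bs\delta\|$ is nonincreasing. Hence the solution exists on $[t_0,t_f)$, and $\kappa(\m{x}(t))$ is nondecreasing. Fix $s\in[t_0,t_f)$ and let $k=\kappa(\m{x}(s))$. On $[s,t_f)$ we have $\dot V\leq-2kV/(t_f-t)$, so $V/(t_f-t)^{2k}$ is nonincreasing. Therefore
\begin{equation}\label{eq:decay}
\|\bs\delta(t)\|\leq\|\bs\delta(s)\|\Big(\frac{t_f-t}{t_f-s}\Big)^{\kappa(\m{x}(s))},\quad s\leq t<t_f.
\end{equation}

(i) Taking $s=t_0$ gives $\bs\delta(t)\to\m{0}$, that is, $\m{x}(t)\to\bar{x}(t_0)\m{1}_n$ as $t\uparrow t_f$. The state then stays there because $\m{u}=\m{0}$.

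(ii) By (i), $\kappa(\m{x}(s))\to\eta\lambda_2^2>1$ as $s\uparrow t_f$. Take $s$ with $\kappa(\m{x}(s))>1$. Then \eqref{eq:decay} gives $\|\bs\delta(t)\|/(t_f-t)\to0$, and \eqref{eq:size} gives $\m{f}\to\m{0}$.
\end{proof}

Every consensus point $c\m{1}_n$ is also Lyapunov stable, since $\|\m{x}-c\m{1}_n\|^2=V+n(\bar{x}-c)^2$ is nonincreasing.

\subsection{Switching graph topologies}
The proof also covers \cite[Cor.~1]{Tran}, whose dwell-time hypothesis allows only finitely many switches before the deadline.

\begin{Corollary}
Suppose that the graph switches finitely many times in $[t_0,t_f]$ among connected undirected graphs on the same nodes. Let $\bar\lambda_2$ be the least value of $\lambda_2$ over these graphs. Then both conclusions of Theorem~\ref{thm:single} hold, with $\bar\lambda_2$ in place of $\lambda_2$.
\end{Corollary}
\begin{proof}
Let $\bar\lambda_n$ be the largest value of $\lambda_n$ over the graphs. Inequality \eqref{eq:spec} and Lemma~\ref{lm:linear} hold for each graph with the common constants $\bar\lambda_2$ and $\bar\lambda_n$. Since $V$ is continuous across the switches, the proof of Theorem~\ref{thm:single} applies with these constants.
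\end{proof}

\section{FwAT Consensus of Double-Integrator Agents}\label{sec:double}
This section treats the second-order agents
\begin{equation}\label{eq:double}
\dot{\m{x}}=\m{v},\qquad\dot{\m{v}}=\m{u},
\end{equation}
with arbitrary initial positions and velocities in $\mb{R}^n$.

\subsection{Consensus law and convergence}
Choose $t_1\in(t_0,t_f)$ and a gain $\eta_2$. Let $\m{z}=\m{v}-\m{f}(t,\m{x})$ be the velocity tracking error. The law \cite[Eq.~(18)]{Tran}, in which $\m{f}$ is denoted by $-\bs\phi_1$, is
\begin{equation}\label{eq:law2}
\m{u}=\begin{cases}
\frac{\partial\m{f}}{\partial\m{x}}\m{v}+\frac{\partial\m{f}}{\partial t}-\frac{\eta_2}{t_1-t}(\m{1}_n-\mathrm{e}^{-\m{z}}),& t_0\leq t<t_1,\\[2pt]
\frac{\partial\m{f}}{\partial\m{x}}\m{v}+\frac{\partial\m{f}}{\partial t},& t_1\leq t<t_f,\\[2pt]
\m{0},& t\geq t_f.
\end{cases}
\end{equation}
The next theorem contains \cite[Thm.~2]{Tran}, which assumes $\eta_2>1$.

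\begin{Theorem}\label{thm:double}
Let Assumption~\ref{ass:graph} hold, and let $\eta>1/\lambda_2^2$ and $\eta_2>0$. Under \eqref{eq:law2}, the agents \eqref{eq:double} reach FwAT consensus within $T_a=t_f-t_0$. Moreover, $\m{v}(t)\to\m{0}$ as $t\uparrow t_f$, and $\m{x}(t)=\bar{x}(t_1)\m{1}_n$, $\m{v}(t)=\m{0}$ for all $t\geq t_f$.
\end{Theorem}
\begin{proof}
For $t<t_f$, the closed loop is equivalent to
\[
\dot{\m{x}}=\m{f}(t,\m{x})+\m{z},\quad
\dot{\m{z}}=\begin{cases}-\frac{\eta_2}{t_1-t}(\m{1}_n-\mathrm{e}^{-\m{z}}),&t<t_1,\\ \m{0},&t>t_1.\end{cases}
\]
On $[t_0,t_1)$, the vector $\m{w}=\mathrm{e}^{\m{z}}-\m{1}_n$ obeys the linear equation $\dot{\m{w}}=-\eta_2\m{w}/(t_1-t)$, so
\[
\mathrm{e}^{\m{z}(t)}=\m{1}_n+\Big(\frac{t_1-t}{t_1-t_0}\Big)^{\eta_2}\big(\mathrm{e}^{\m{z}(t_0)}-\m{1}_n\big).
\]
The $i$th entry on the right lies between $1$ and $\mathrm{e}^{z_i(t_0)}$, and tends to $1$ as $t\uparrow t_1$. Hence $\m{z}$ is uniquely defined and continuous on $[t_0,t_f)$, with $\|\m{z}(t)\|\leq\|\m{z}(t_0)\|$ throughout and $\m{z}=\m{0}$ on $[t_1,t_f)$.

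By \eqref{eq:diss}, $\m{x}^\top\m{f}\leq0$. Thus $W=\|\m{x}\|^2+\|\m{z}(t_0)\|^2$ satisfies
\begin{equation}\label{eq:W}
\dot W\leq2\m{x}^\top\m{z}\leq W,\quad\text{so}\quad W(t)\leq\mathrm{e}^{t-t_0}W(t_0).
\end{equation}
Therefore $\m{x}$ exists, uniquely, on $[t_0,t_f)$.

On $[t_1,t_f)$ we have $\dot{\m{x}}=\m{v}=\m{f}(t,\m{x})$. Theorem~\ref{thm:single}, with initial time $t_1$, gives $\m{x}\to\bar{x}(t_1)\m{1}_n$ and $\m{v}\to\m{0}$ as $t\uparrow t_f$. From then on $\m{u}=\m{0}$, and the agents remain at rest.
\end{proof}

\subsection{Stability of the consensus states}
Theorem~\ref{thm:double} completes the proof of the convergence theorems of \cite{Tran}. The same estimates give stability.

\begin{Corollary}
Under the hypotheses of Theorem~\ref{thm:double}, every equilibrium $(c\m{1}_n,\m{0})$ is Lyapunov stable with respect to the initial state at $t_0$.
\end{Corollary}
\begin{proof}
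The closed loop is invariant under translation of $\m{x}$ by $c\m{1}_n$, so let $c=0$. The number $\rho=(\mathrm{e}^{t_f-t_0}W(t_0))^{1/2}$ tends to zero with the initial state. By \eqref{eq:W}, it bounds $\|\m{x}\|$, $\|\bs\delta\|$ and $\|\m{z}\|$ on $[t_0,t_f)$. For small $\rho$ we have $\kappa(\m{x}(t_1))\geq1$, and then
\[
\frac{\|\bs\delta(t)\|}{t_f-t}\leq\frac{\rho}{t_f-t_1},\qquad t_0\leq t<t_f.
\]
This is immediate for $t\leq t_1$, and follows from \eqref{eq:decay} with $s=t_1$ otherwise. By \eqref{eq:size}, $\m{v}=\m{f}+\m{z}$ is $O(\rho)$ uniformly in $t$.
\end{proof}

\subsubsection*{Example}
The proof of \cite[Thm.~2]{Tran} ends by inferring $\m{v}\to\m{0}$ from the convergence of $\m{x}$. Because $\m{f}$ has an unbounded factor, this needs a rate. One could obtain it by integrating \cite[Eq.~(13)]{Tran}; here it comes from \eqref{eq:decay}. To see that the step cannot be skipped, take two agents joined by an edge, so that $\lambda_2^2=4$. Let $\m{z}(t_0)=\m{0}$, and let $r=x_1-x_2$ be nonzero at $t_0$. Then $\m{z}=\m{0}$ on $[t_0,t_f)$ and
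\[
\dot r=-\frac{4\eta}{t_f-t}\sinh r,\qquad\tanh\frac r2=C(t_f-t)^{4\eta}
\]
with $C\neq0$. Thus $r\to0$ for every $\eta>0$, whereas
\[
v_1-v_2\sim-8\eta C(t_f-t)^{4\eta-1}
\]
tends to zero only if $\eta>1/\lambda_2^2$. So the condition on $\eta$ in Theorem~\ref{thm:double} cannot be weakened in general. Like \cite[Thm.~2]{Tran}, Theorem~\ref{thm:double} does not assert that the acceleration is bounded. In this example it is unbounded when $1<4\eta<2$, in line with a remark of Basin \cite{Basin}.

\section{Application to FwAT Formation Control}\label{sec:app}
In \cite[Sec.~V]{Tran}, feedback linearization gives the hand positions $\m{h}_i\in\mb{R}^2$ of wheeled robots the dynamics $\ddot{\m{h}}_i=\m{u}_i$. For a constant target formation $(\m{h}_i^*)$, the controller is \eqref{eq:law2} applied to the errors $\m{h}_i-\m{h}_i^*$, with $\mc{L}\otimes\m{I}_2$ in place of $\mc{L}$. Neither this matrix nor the entrywise exponential mixes the two planar coordinates. Under the hypotheses of Theorem~\ref{thm:double}, that theorem therefore applies to each coordinate. It gives a common vector $\m{c}\in\mb{R}^2$ such that $\m{h}_i(t)=\m{h}_i^*+\m{c}$ and $\dot{\m{h}}_i(t)=\m{0}$ for all $i$ and all $t\geq t_f$.

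\section{Conclusion}\label{sec:concl}
The FwAT consensus theorems of \cite{Tran} for connected undirected graphs were derived from the estimate \eqref{eq:decay}, obtained by writing the protocol in linear form. Started at the initial time, this estimate gives agreement at the deadline for every positive gain. Started near the deadline, it brings the velocities to zero when $\eta>1/\lambda_2^2$. The double-integrator case needs in addition only the explicit tracking error and the bound \eqref{eq:W}.

\begin{thebibliography}{15}

\bibitem{Tran} Q.~V. Tran, M.~H. Trinh, N.~H. Nguyen, and H.-S. Ahn, ``Free-will arbitrary time consensus protocols with diffusive coupling,'' arXiv:2108.07150, 2021.

\bibitem{Bhat} S.~P. Bhat and D.~S. Bernstein, ``Finite-time stability of continuous autonomous systems,'' \emph{SIAM J. Control Optim.}, vol.~38, no.~3, pp.~751--766, 2000.

\bibitem{WangXiao} L.~Wang and F.~Xiao, ``Finite-time consensus problems for networks of dynamic agents,'' \emph{IEEE Trans. Autom. Control}, vol.~55, no.~4, pp.~950--955, 2010.

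\bibitem{Polyakov} A.~Polyakov, ``Nonlinear feedback design for fixed-time stabilization of linear control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~57, no.~8, pp.~2106--2110, 2012.

\bibitem{Song2017} Y.~Song, Y.~Wang, J.~Holloway, and M.~Krstic, ``Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time,'' \emph{Automatica}, vol.~83, pp.~243--251, 2017.

\bibitem{Wang2019} Y.~Wang, Y.~Song, D.~J. Hill, and M.~Krstic, ``Prescribed-time consensus and containment control of networked multiagent systems,'' \emph{IEEE Trans. Cybern.}, vol.~49, no.~4, pp.~1138--1147, 2019.

\bibitem{Survey} Y.~Song, H.~Ye, and F.~L. Lewis, ``Prescribed-time control and its latest developments,'' arXiv:2210.12712, 2022.

\bibitem{PalAuto} A.~K. Pal, S.~Kamal, S.~K. Nagar, B.~Bandyopadhyay, and L.~Fridman, ``Design of controllers with arbitrary convergence time,'' \emph{Automatica}, vol.~112, art.~108710, 2020.

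\bibitem{PalCyb} A.~K. Pal, S.~Kamal, X.~Yu, S.~K. Nagar, and X.~Xiong, ``Free-will arbitrary time consensus for multiagent systems,'' \emph{IEEE Trans. Cybern.}, published online 2020.

\bibitem{TranJ} Q.~V. Tran, M.~H. Trinh, N.~H. Nguyen, and H.-S. Ahn, ``Free-will arbitrary time consensus protocols with diffusive coupling,'' \emph{Int. J. Robust Nonlinear Control}, 2022, doi:10.1002/rnc.6267.

\bibitem{Mangesius} H.~Mangesius, D.~Xue, and S.~Hirche, ``Consensus driven by the geometric mean,'' arXiv:1511.02604, 2015.

\bibitem{LiuChen} X.~Liu and T.~Chen, ``Consensus problems in networks of agents under nonlinear protocols with directed interaction topology,'' arXiv:0804.3628, 2008.

\bibitem{Saber} R.~Olfati-Saber and R.~M. Murray, ``Consensus problems in networks of agents with switching topology and time-delays,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~9, pp.~1520--1533, 2004.

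\bibitem{Khalil} H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.

\bibitem{Basin} M.~Basin, ``Discussion of `Design of controllers with arbitrary convergence time' (Automatica 112 (2020) 108710),'' arXiv:2004.12806, 2020.

\end{thebibliography}

\end{document}
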